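# The Entropy Barrier for Koopman Spectral Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian processes (GPs) built from Koopman modes are meant to exploit the symmetry of a dynamical system and so learn from fewer samples. We show that on every Lipschitz system with positive entropy they save at most a constant factor. For any eigenvalues and eigenfeature kernels, even ones designed with knowledge of the dynamics, $N$ trajectories with $H$ outputs each are worth no more than $N$ single outputs. Averaging over a longer past does not lower the order of the information gain either. For smooth conservative chaos we find the exact constant, an average over orbits of the linearized dynamics. The method also gives a sharp quantitative form of the infinite multiplicity in the Rokhlin–Sinai theorem: $m$ observables with all their time delays approximate smooth functions no better, in order, than $m$ static ones.

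## 1 INTRODUCTION

Symmetry makes regression easier, and every dynamical system has one: advancing the initial state is the same as advancing the forecast time. Bevanda et al. (2025) build this symmetry into a GP. Their prior is a sum of independent modes, exponential in time, whose spatial kernels are averaged along the observed past. They argue that this counteracts the curse of dimensionality. We ask whether any model of this kind can do so, given unlimited past and the best possible modes.

**Gaussian processes with symmetries.** For a compact group, invariance replaces the dimension of the state space by that of the quotient (Tahmasebi and Jegelka, 2023; see also Bietti et al., 2021). Time is not compact and one orbit may be dense, so long windows might gain much more. Bevanda et al. (2025) bound the information gain by a power $1/\theta$ of that of the base kernel. Their $\theta\ge1$ comes from an assumed eigenvalue decay and is not derived from the dynamics. Without symmetry, the sharp order is due to Janz et al. (2026).

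**Koopman operator-based learning.** Positive entropy forces a Lebesgue spectral component of infinite multiplicity (Rokhlin and Sinai, 1961; Rokhlin, 1967). Using this and the approximation entropy of Voiculescu (1995), Hauser and Hölz (2025) show that accurate linear predictors need a dimension at least linear in the horizon. These results give no rate in terms of accuracy, smoothness or sample size.

We supply these rates, uniformly in the window and the horizon. The common obstruction is that a chaotic system stays unpredictable by a fixed amount at every resolution, in a fixed fraction of its resolution cells.

*Table 1: Matérn-$\nu$ base kernel, positive entropy, dimension $d$. Orders are sharp under the assumptions of Section 2.*

| Quantity | One time step, no past | Best use of Koopman structure |
|---|---|---|
| Risk, $H$ outputs per trajectory | $N^{-2\nu/(2\nu+d)}$ | $N^{-2\nu/(2\nu+d)}$ |
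| Information gain, typical frequency | $N^{d/(2\nu+d)}$ | $N^{d/(2\nu+d)}$ |
| Approximation by $m$ observables | $m^{-\nu/d}$ | $m^{-\nu/d}$ |

**Organization.** Section 2 states the problem. Sections 3, 4 and 5 treat the three rows of Table 1, and Section 6 concludes. All proofs are in the supplement.

**Notation.** For $G\succeq0$ with decreasing eigenvalues $\lambda_j$, put $\tau_m(G)=\sum_{j>m}\lambda_j$. Matrix norms are Frobenius norms unless marked. The measure $d\omega$ on the circle has total mass one. Constants $c,C$ never depend on the sample size, the horizon or the window.

## 2 PROBLEM SETTING

### 2.1 Gaussian Process Regression

We take unit noise variance. For a Gram matrix $K$ and outputs $y$, the posterior mean at the inputs is $Sy$, where $S=K(I+K)^{-1}$. The information gain is $\frac12\log\det(I+K)$.

The base kernel $k$ on $\mathbb R^n$ is Matérn-$\nu$, with spectral density $\asymp(1+|\xi|^2)^{-\nu-n/2}$, or squared exponential (SE). For $d\in(0,n]$ put

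$$p(N)=q(N)=N^{\frac{d}{2\nu+d}}\ \ \text{(Matérn)},\qquad p(N)=\Big(\frac{\log N}{\log\log N}\Big)^{d},\ \ q(N)=p(N)\log N\ \ \text{(SE)}.$$

When $d=n$, these are the orders of the effective dimension and the information gain of $k$ itself (Janz et al., 2026).

### 2.2 System Class & Modeling Approach

**System class.** Let $F$ be a Lipschitz self-map of a compact set $\mathbb X\subset\mathbb R^n$, such as a sampled flow, with an invariant probability measure $\mu$. Let $\mathbf x=(x_t)_{t\in\mathbb Z}$ be the stationary trajectory with $x_0\sim\mu$ and $x_{t+1}=F(x_t)$. The Koopman operator $U$ is the time shift on square-integrable functions of $\mathbf x$. We use three assumptions.

- **(PE)** *Positive entropy:* $h_\mu(F)>0$.
- **(LD)** *Lower dimension:* $\limsup_{r\to0}r^{-d}\mu(\mathbb B(x,r))<\infty$ for $\mu$-almost every $x$.
- **(UD)** *Upper dimension:* $Cr^{-d}$ balls of radius $r$ cover $\mathbb X$, for all $r\le1$. For statements about the SE kernel, also $d=n$.

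Lower bounds use only (PE) and (LD), with no ergodicity, mixing or hyperbolicity. Absolutely continuous measures satisfy (LD) and (UD) with $d=n$. Fractal measures satisfy (LD) for every $d$ below the essential infimum of their lower pointwise dimension.

**Spectral dynamics modeling.** A *spectral kernel* is a finite or pointwise convergent sum

$$\kappa\big((t,\mathbf x),(t',\mathbf x')\big)=\sum_j z_j^{\,t}\,\bar z_j^{\,t'}\,k_j(\mathbf x,\mathbf x'),\tag{SD}$$

with arbitrary $z_j\in\mathbb C$ and arbitrary positive semidefinite kernels $k_j$ on trajectories. This covers both covariances of Bevanda et al. (2025).

A *window* is a finitely supported sequence $w$ with $\sum_t|w_t|^2=1$. It defines the Koopman-equivariant eigenfeature kernel

$$k_{w,\omega}(\mathbf x,\mathbf x')=\sum_{t,t'}w_t\bar w_{t'}\,e^{-i\omega(t-t')}\,k(x_t,x'_{t'}).\tag{KE}$$

Quadrature weights and the real part of the eigenvalue are absorbed in $w$. The normalization makes the prior variance, averaged over $\omega$, equal to that of $k$. It rules out gains obtained by merely shrinking the prior.

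### 2.3 Problem Statement

We observe $N$ independent trajectories and the outputs

$$y_{i,t}=h(x^{(i)}_t)+\epsilon_{i,t},\qquad 0\le t<H.$$

Here $h\sim\mathcal{GP}(0,k)$, the noise is i.i.d. standard normal, and both are independent of each other and of the trajectories. With $\mathbf h$ the vector of noiseless outputs, the risk of a kernel is $R(\kappa)=|Sy-\mathbf h|^2/(NH)$. We ask three questions.

- **(R)** How small can the risk of a spectral kernel be?
- **(I)** How far can a long window lower the information gain?
- **(D)** How many features does a linear predictor need?

## 3 LIMITS OF KOOPMAN SPECTRAL GAUSSIAN PROCESSES

**Theorem 3.1.** *Let (PE) and (LD) hold. There are $c,N_0>0$ such that, for all $N\ge N_0$ and $H\ge1$:*

1. *Let $\mathcal K$ be a family of at most $e^{c\,p(N)}$ spectral kernels. It may depend on $F,\mu,N,H$ and the trajectories, but not on $h$ or the noise. Then*
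$$\mathbb E\min_{\kappa\in\mathcal K}R(\kappa)\ge c\,\frac{p(N)}N .$$
2. *Fix a spectral kernel independently of the data. On a fresh trajectory, the expected squared error of the posterior mean plus the expected posterior variance, averaged over $0\le t<H$, is at least $c\,p(N)/N$.*
3. *If (UD) also holds, some spectral kernel has $\mathbb ER\le Cp(N)/N$, whereas the kernel $k(x_t,x'_{t'})$ has $\mathbb ER\le Cp(NH)/(NH)$.*

The minimum in part 1 is taken in hindsight, so it covers any method of tuning hyperparameters over such a family. Both kernels in part 3 use the dynamics as an oracle. With a Matérn kernel, form (SD) thus costs a factor of at least $cH^{2\nu/(2\nu+d)}$ in risk.

Regular dynamics behave differently, so (PE) cannot be dropped.

**Proposition 3.2.** *If $U$ has singular spectrum, then $\inf_\kappa\mathbb ER(\kappa)\to0$ as $H\to\infty$ for every fixed $N$, the infimum being over spectral kernels. If $F$ is an orthogonal linear map and $k$ is isotropic, then $k(x_t,x'_{t'})$ is itself a spectral kernel.*

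## 4 ANALYSIS OF SAMPLE COMPLEXITY

### 4.1 Arbitrary Windows

Let $\bar\gamma_N$ be the expected information gain from $N$ independent trajectories. It is a lower bound for the maximal information gain.

**Theorem 4.1.** *Let (PE) and (LD) hold, and let $\beta\in(0,1)$. There are $c_\beta,N_\beta>0$ such that, for every $N\ge N_\beta$ and every window $w$,*
$$\bar\gamma_N(k_{w,\omega})\ge c_\beta\,q(N)$$
*outside a set of frequencies of measure at most $\beta$. If (UD) also holds, then $\int\bar\gamma_N(k_{w,\omega})\,d\omega\le Cq(N)$.*

The window may grow with $N$ at any speed. In particular, when $d=n$, no exponent $\theta>1$ is possible for sampled trajectories and frequencies drawn from a density.

### 4.2 The Exact Gain

Now let $F$ be a $C^\infty$ diffeomorphism of a closed $n$-dimensional Riemannian manifold that preserves the normalized volume $\mu$. Let $k$ be the Matérn kernel, that is, the kernel of $(1-\Delta)^{-\nu-n/2}$.

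For a kernel with Mercer eigenvalues $\lambda_j$, the population information gain is $\gamma_N^{\rm pop}=\frac12\sum_j\log(1+N\lambda_j)$. Write $k_{T,\omega}$ for (KE) with the constant window of length $T$. For a covector $\xi$ at $x$, put $\xi_t=(dF^t_x)^{-\top}\xi$ and

$$W(x,\xi)=\sum_{t\in\mathbb Z}|\xi_t|^{-(2\nu+n)} .$$

**Theorem 4.2.** *Suppose the top Lyapunov exponent is positive almost everywhere. As $N$ and $T$ tend to infinity, at any relative speed,*
$$\frac{\int\gamma^{\rm pop}_N(k_{T,\omega})\,d\omega}{\gamma^{\rm pop}_N(k)}\ \longrightarrow\ \Lambda:=\mathbb E\big[W(x,\xi)^{-\frac{2\nu}{2\nu+n}}\big]\in(0,1),$$
*where $x\sim\mu$ and $\xi$ is uniform on the unit sphere at $x$.*

The constant $\Lambda$ plays the role that the volume of the quotient plays for compact groups. For the cat map $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ and $\nu=3/2$, numerical integration gives $\Lambda\approx0.59$. The theorem holds for windows far longer than the Ehrenfest time, of order $\log N$, where symbol calculus alone no longer applies.

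## 5 REPRESENTATIONAL POWER OF LINEAR PREDICTORS

Let $\mathcal C^\nu$ be the unit ball of the Hölder space $C^\nu(\mathbb R^n)$. A linear predictor of dimension $m$ consists of square-integrable features $g(\mathbf x)\in\mathbb C^m$ and a matrix $A$. Let $m(H,\varepsilon)$ be the least dimension of a predictor such that every $h\in\mathcal C^\nu$ has a readout $v$ with

$$\frac1H\sum_{t<H}\mathbb E\,|h(x_t)-v^\top A^tg(\mathbf x)|^2\le\varepsilon^2 .$$

**Theorem 5.1.** *Let (PE) and (LD) hold.*

1. *For all $H\ge1$ and $\varepsilon\le\varepsilon_0$, we have $m(H,\varepsilon)\ge cH\varepsilon^{-d/\nu}$.*
2. *For any $g_1,\dots,g_m\in L^2$, some $h\in\mathcal C^\nu$ has $h(x_0)$ at distance at least $c\,m^{-\nu/d}$ from $\overline{\operatorname{span}}\{U^tg_l:t\in\mathbb Z,\ l\le m\}$.*

*Under (UD) both orders are attained, the second without any delays.*

For an ergodic rotation, the delays of one function span all of $L^2$. Part 2 says that under positive entropy, even infinitely many delays improve the approximation rate of a dictionary by only a constant.

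## 6 CONCLUSION

On systems with positive entropy, Koopman mode structure does not improve the order of sample complexity. Any such improvement must come from zero entropy, from a more special class of observables, or from a model outside (SD).

The results have limits. Theorems 4.1 and 4.2 concern sampled windows, although Theorem 3.1 also covers kernels defined by continuous-time averages. Theorem 4.2 concerns the population gain. Outside that theorem the constants are not optimized, and for the SE kernel we give no matching upper bound when $d<n$.

---

# Supplementary Materials

## A EXPANDED RELATED WORK

Turning entropy into martingale differences is the classical mechanism behind the Rokhlin–Sinai theorem. Comparing a spectrum with a prediction error by triangular factorization goes back to Szegő, and to Wiener and Masani (1957). Lemma B.5 follows the low-rank-plus-remainder argument of Janz et al. (2026). To our knowledge, the scale-uniform rank bounds in Lemmas B.3 and B.4, and the theorems drawn from them, are new. So is the passage to unbounded windows in Theorem 4.2.

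## B PROOFS OF THEORETICAL RESULTS

### B.1 Technical Lemmas

Recall that $\tau_m(A^*A)$ is the squared distance from $A$ to the matrices of rank at most $m$. The function $\tau_m$ is monotone and concave.

Partition $\mathbb R^n$ into a grid of cubes of side $r$. Call a cube $Q$ *light* if it meets $\mathbb X$ and $\mu(Q)\le C_0r^d$. Let $Z_t\in\mathbb R^M$ list the indicators $1_Q(x_t)$ of the $M\le Cr^{-n}$ light cubes. Let $\mathcal G_t$ be generated by the cubes containing $x_u$ for $u\le t$. Put

$$D_t=Z_t-\mathbb E[Z_t\mid\mathcal G_{t-1}],\qquad\Sigma=\mathbb ED_0D_0^\top=\mathbb EZ_0D_0^\top .$$

Then $|Z_t|\le1$, $|D_t|\le2$ and $\mathbb E|D_t|^2\le1$.

**Lemma B.1 (Unpredictability at every scale).** *Under (PE) and (LD), there are $\alpha\in(0,1]$ and $C_0$ such that, for all small $r$ and all grid offsets,*
$$\operatorname{tr}\Sigma\ge\alpha,\qquad\Sigma\preceq C_0r^dI .$$

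*Proof.* Along any sequence of partitions with diameters tending to zero, the entropy of the partition tends to $h_\mu(F)$ (Walters, 1982, Theorem 8.3). So all fine grids have entropy at least $h_*=\min\{1,h_\mu(F)/2\}$.

This entropy equals $\mathbb E\sum_Q-\pi_Q\log\pi_Q$, where $\pi_Q=\mathbb P(x_0\in Q\mid\mathcal G_{-1})$. Since $F$ is Lipschitz, at most $J=(\sqrt n\operatorname{Lip}F+2)^n$ of the $\pi_Q$ are nonzero. The inequality $-\pi\log\pi\le\sqrt{\pi(1-\pi)}$ and Cauchy–Schwarz give

$$\mathbb E\sum_Q\pi_Q(1-\pi_Q)\ge h_*^2/J=:2\alpha .$$

By (LD), we can choose $C_0$ so that the set of $x$ with $\mu(\mathbb B(x,\sqrt n\,r))\le C_0r^d$ for all $r\le1$ has measure at least $1-\alpha$. Every cube meeting this set is light, so the other cubes contribute at most $\alpha$ to the sum. The light cubes contribute $\operatorname{tr}\Sigma$. Finally, $\Sigma\preceq\mathbb EZ_0Z_0^\top=\operatorname{diag}\mu(Q)$. ∎

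**Lemma B.2 (Smoothing).** *Fix $\eta>0$. For all small $r$ there are an offset and a map $\psi:\mathbb X\to\mathbb R^M$ with $|\psi|\le2$ such that*
$$\mathbb E|\psi(x_0)-Z_0|^2\le\eta^2,\qquad k(x,x')\succeq b\,\psi(x)^\top\psi(x').$$
*Here $b=c_\eta r^{2\nu}$ (Matérn) or $b=\exp(-C_\eta r^{-1}\log(1/r))$ (SE). In the Matérn case, $\sqrt b\sum_Q\pm\psi_Q\in\mathcal C^\nu$ for all choices of signs.*

*Proof.* Let $\zeta$ have a Schwartz density whose Fourier transform is supported in $[-1,1]^n$. Put $\psi_Q(x)=\mathbb P(x+\varepsilon r\zeta\in Q)$. Then $|\psi(x_0)-Z_0|^2$ is at most twice the conditional probability that $x_0+\varepsilon r\zeta$ leaves the cube of $x_0$. Averaged over offsets, this is at most $2\varepsilon\mathbb E|\zeta|_1$. Take $\varepsilon=c\eta^2$, so that some offset gives error at most $\eta^2/4$.

The kernel inequality is equivalent to $\|\sum v_Q\psi_Q\|_{\mathcal H_k}^2\le|v|^2/b$ for all $v$. The function $\sum v_Q\psi_Q$ has $L^2(\mathbb R^n)$ norm at most $r^{n/2}|v|$ and spectrum in $[-\ell,\ell]^n$, where $\ell=1/(\varepsilon r)$. Its squared Matérn norm is therefore at most $C\ell^{2\nu+n}r^n|v|^2$. Since $|\sum\pm\psi_Q|\le1$, Bernstein's inequality bounds the Hölder norm of this sum by $C\ell^\nu$.

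For the SE kernel, rescale to unit length scale and let $\mathbb X\subset[-R,R]^n$ with $R\ge1$. The function $e^{-|x|^2/2}\sum_{\mathbf j}v_{\mathbf j}x^{\mathbf j}$ has squared norm at most $C\sum\mathbf j!\,v_{\mathbf j}^2$. Each $\psi_Q$ is entire, with $|\psi_Q(z)|\le e^{\ell\sum|\operatorname{Im}z_i|}$. So the Taylor coefficients of $e^{z\cdot z/2}\psi_Q(z)$ are at most $e^{C\ell}(2R)^{-|\mathbf j|}$.

Truncate this series at degree $C'\ell$. This changes $\psi_Q$ by at most $e^{-\ell}$ on $\mathbb X$ and leaves a squared norm of at most $e^{C''\ell\log\ell}$. Since $M\le Cr^{-n}$, the truncated functions satisfy all the claims. ∎

**Choice of scale.** For a sample size $N$, take $r=N^{-1/(2\nu+d)}$ and $u=1$ in the Matérn case. In the SE case, take $1/r=c_\eta\log N/\log\log N$ and $u=N^{1/3}$, with $c_\eta$ so small that $b\ge N^{-1/3}$. For large $N$,

$$r^{-d}\asymp p(N),\qquad r^{-d}\le N,\qquad Nb\ge c\,u\,p(N),\qquad q(N)\asymp p(N)\log(1+u).\tag{1}$$

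Let $\mathbf\Psi$ be the $NL\times ML$ block Hankel matrix whose row $(i,t)$ is $\big(\psi(x^{(i)}_{t+s})^\top\big)_{0\le s<L}$, for $0\le t<L$.

**Lemma B.3 (Hankel rank).** *Take $\eta=\alpha/10$. There is $c_1>0$ such that, for small $r$, all $N,L\ge1$ and all $m\le c_1L\min\{r^{-d},N\}$,*
$$\mathbb E\,\tau_m(\mathbf\Psi^\top\mathbf\Psi)\ge\alpha^2NL^2/16 .$$

*Proof.* Define $\mathbf Z$ and $\mathbf D$ in the same way from $Z$ and $D$. Let $\Pi$ project onto the top $\lfloor m\rfloor$ eigenvectors of $\mathbf Z^\top\mathbf Z$, and write $\tau=\tau_m(\mathbf Z^\top\mathbf Z)$. Put $\delta=\alpha/4$ and $m'=m\log(1/\delta)$.

Factor $I-(1-\delta^2)\Pi=B^\top B$, with $B$ block lower triangular in $s$ and with positive definite diagonal blocks. Then $B$ is a contraction and $\det B\ge\delta^m$. Hence

$$\operatorname{tr}(I-B)\le-\log\det B\le m',\qquad\|I-B\|^2\le2\operatorname{tr}(I-B)\le2m' .$$

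Let $X=\mathbf Z^\top\mathbf D/(NL)$. Only the blocks $X_{ss'}$ with $s\le s'$ enter $\operatorname{tr}(BX)$. For $s<s'$, the terms $Z_{t+s}D_{t+s'}^\top$ are martingale differences in $t$, so $\mathbb E\|X_{ss'}\|^2\le1/(NL)$. For $s=s'$, independence of the trajectories gives $\mathbb E\|X_{ss}-\Sigma\|^2\le1/N$. These bounds sum to at most $2L/N$.

Write $B=I+(B-I)$, and use Lemma B.1 and Cauchy–Schwarz. For small $c_1$,

$$\mathbb E\operatorname{tr}(BX)\ge L\alpha-C_0r^dm'-2\sqrt{m'L/N}\ge L\alpha/2 .$$

On the other hand, $\operatorname{tr}(BX)\le\|\mathbf ZB^\top\|\,\|\mathbf D\|/(NL)$. Here $\|\mathbf ZB^\top\|^2\le\tau+\delta^2NL^2$ and $\mathbb E\|\mathbf D\|^2\le NL^2$. Comparing the two bounds gives $\mathbb E\tau\ge\alpha^2NL^2/8$.

The distance to matrices of rank at most $m$ is 1-Lipschitz, and $\mathbb E\|\mathbf\Psi-\mathbf Z\|^2\le\eta^2NL^2$. The claim follows because $8^{-1/2}-1/10\ge1/4$. ∎

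For a sequence $V_t$ computed from trajectory $i$, write $\hat V_i(\omega)=\sum_tw_te^{-i\omega t}V_t$.

**Lemma B.4 (Rank at a typical frequency).** *For each $\beta\in(0,1)$ there are $\eta,c>0$ with the following property. For small $r$, all $N$, all windows, all sets $\Omega$ of measure $\beta$, and all $m\le c\min\{r^{-d},N\}$,*
$$\mathbb E\int_\Omega\min\Big\{1,\ \tau_m\Big(\frac1N\sum_i\hat\psi_i\hat\psi_i^*\Big)\Big\}\,d\omega\ge c .$$

*Proof.* We use the factorization theorem of Wiener and Masani (1957). A measurable matrix function $G$ with $\delta^2I\preceq G\preceq I$ can be written as $B^*B$, where $B=\sum_{s\ge0}B_se^{-i\omega s}$, $B_0\succ0$ and $2\log\det B_0=\int\log\det G$.

Define $\delta$ by $\delta^\beta=\alpha/3$, and put $m'=m\log(1/\delta)$. Let $\Pi(\omega)$ project onto the top $\lfloor m\rfloor$ eigenvectors of $N^{-1}\sum\hat Z_i\hat Z_i^*$, and let $\tau(\omega)$ be the sum of the remaining eigenvalues. Factor

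$$I-(1-\delta^2)\Pi=B^*B,\qquad1_\Omega+\delta^21_{\Omega^c}=|a|^2 .$$

The scalar factor $a$ is deterministic, and $a_0=\delta^{1-\beta}$. As before, $\operatorname{tr}(I-B_0)\le m'$ and $\int\|I-B\|^2\le2m'$.

Expand $X(\omega)=N^{-1}\sum_i\hat Z_i\hat D_i^*=\sum_sX_se^{i\omega s}$. Then $X_s$ is the average over trajectories of $\sum_tw_{t-s}\bar w_tZ_{t-s}D_t^\top$. For $s\ge1$ this is a sum of martingale differences, so

$$\mathbb EX_s=0,\qquad\mathbb E\|X_s\|^2\le N^{-1}\sum_t|w_{t-s}w_t|^2 .$$

These bounds sum over $s\ge1$ to at most $1/N$. Also $\mathbb EX_0=\Sigma$ and $\mathbb E\|X_0-\Sigma\|^2\le1/N$.

Only indices $s\ge0$ enter $\mathcal I=\int\operatorname{tr}(aBX)\,d\omega$. Writing $aB=aI+a(B-I)$, we get, for small $c$,

$$\mathbb E|\mathcal I|\ge a_0\alpha-C_0r^dm'-2\sqrt{m'/N}\ge3\delta-\delta=2\delta .$$

For an upper bound, let $\mathsf e(\omega)$ and $\mathsf z(\omega)$ be the root mean squares over $i$ of $|\hat D_i|$ and $|\hat Z_i|$. The integrand of $\mathcal I$ has modulus at most $\mathsf e(\sqrt\tau+\delta\mathsf z)$ on $\Omega$, and at most $\delta\mathsf e\mathsf z$ elsewhere. Parseval's identity gives $\mathbb E\int\mathsf e^2\le1$ and $\mathbb E\int\mathsf z^2\le1$. Hence

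$$\mathbb E\int_\Omega\mathsf e\sqrt\tau\ge\delta .$$

Since $\tau\le\mathsf z^2$, we have $\sqrt\tau\le(1+\mathsf z)\min\{1,\tau\}^{1/4}$. Martingale differences in a Hilbert space satisfy $\|\sum_t v_t\|_4\le3\|(\sum_t|v_t|^2)^{1/2}\|_4$ (Burkholder, 1991), so $\mathbb E\mathsf e^4\le6^4$. Hölder's inequality now gives

$$\mathbb E\int_\Omega\min\{1,\tau\}\ge(\delta/12)^4 .$$

Finally, $\min\{1,\sqrt\tau\}$ is 1-Lipschitz in the normalized data matrix, and $\mathbb E\int|\hat\psi_i-\hat Z_i|^2\le\eta^2$. Taking $\eta=\frac12(\delta/12)^2$ transfers the bound from $Z$ to $\psi$. ∎

Let $\Phi$ be a feature map of $k$. For a probability measure $\varrho$ on $\mathbb X$, put $T_\varrho=\int\Phi\Phi^*\,d\varrho$.

**Lemma B.5 (Static bounds).** *Under (UD), uniformly in $\varrho$ and for large $N$,*
$$\operatorname{tr}\big(NT_\varrho(I+NT_\varrho)^{-1}\big)\le Cp(N),\qquad\log\det(I+NT_\varrho)\le Cq(N).$$

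*Proof.* Suppose $h\sim\mathcal{GP}(0,k)$ is a random element of a fixed $m$-dimensional space plus a remainder of pointwise variance at most $\varepsilon^2$. Then $\tau_m(T_\varrho)\le\varepsilon^2$.

In the Matérn case, the frequencies above $1/r$ carry variance at most $Cr^{2\nu}$. Approximate the rest by Taylor polynomials of degree $l-1$, with $l>\nu$, on each of $Cr^{-d}$ pieces of $\mathbb X$. The error has variance at most

$$Cr^{2l}\int_{|\xi|\le1/r}|\xi|^{2l}(1+|\xi|^2)^{-\nu-n/2}\,d\xi\le Cr^{2\nu}.$$

So $\tau_m\le Cm^{-2\nu/d}$, and hence $\lambda_j\le Cj^{-1-2\nu/d}$. Both bounds follow by summation.

In the SE case, truncating $e^{-|x|^2/2}\sum g_{\mathbf j}x^{\mathbf j}/\sqrt{\mathbf j!}$, with independent normal $g_{\mathbf j}$, at degree $l$ leaves variance at most $C^l/l!$. Taking $l=C\log N/\log\log N$ gives $m\le Cp(N)$ and $\varepsilon^2\le1/N$, which implies both bounds. ∎

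### B.2 Risk of Spectral Kernels

**Proof of Theorem 3.1, part 1.** Take $\eta=\alpha/10$ and the scale (1). Put

$$L=\lceil H/2\rceil,\qquad m_0=c_1Lr^{-d},\qquad j=\lfloor c_1r^{-d}/6\rfloor .$$

Let $\Psi$ be the $NH\times M$ matrix with rows $\psi(x_t^{(i)})^\top$, and let $R_s$ restrict to the times $s,\dots,s+L-1$. Then $\mathbf\Psi=[R_0\Psi,\dots,R_{L-1}\Psi]$.

By Lemma B.3 and $\|\mathbf\Psi\|^2\le4NL^2$, the event

$$\tau_{m_0}(\mathbf\Psi^\top\mathbf\Psi)\ge\alpha^2NL^2/32\tag{2}$$

has probability at least $\alpha^2/128$. Fix trajectories satisfying (2), and a spectral kernel with Gram matrix $K$. The error $Sy-\mathbf h$ is centered Gaussian with covariance

$$V=(I-S)K_h(I-S)+S^2,\qquad K_h:=\operatorname{Cov}\mathbf h\succeq b\Psi\Psi^\top .$$

We first show that $A:=\tau_j(V)\ge cHp(N)$.

*Step 1: one matrix dominates all time shifts.* Shifting both times by $s$ multiplies the term of (SD) with eigenvalue $z$ by $|z|^{2s}$. For $0\le s<L$ we have $|z|^{2s}\le1+|z|^{2(L-1)}$. Therefore

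$$R_sKR_s^*\preceq K_*:=R_0KR_0^*+R_{L-1}KR_{L-1}^* .$$

*Step 2: small variance gives low rank.* Put $\varepsilon=\alpha^2/2048$. Since $\tau_j(S^2)\le A$, at most $j+4A/\varepsilon^2$ eigenvalues of $K$ exceed $\varepsilon$. By interlacing and Weyl's inequality, at most $2j+8A/\varepsilon^2$ eigenvalues of $K_*$ exceed $2\varepsilon$. Let $\Pi_1$ project onto the other eigenvectors of $K_*$. Since $S^2\preceq K$, Step 1 gives

$$\|\Pi_1R_sS\|_{\rm op}^2\le2\varepsilon\qquad(0\le s<L).$$

*Step 3: small bias transfers this to the Hankel matrix.* Since $\tau_j\big((I-S)\Psi\Psi^\top(I-S)\big)\le A/b$, some orthogonal projection $\Pi_2$ of corank at most $j$ has $\|(I-S)\Psi\Pi_2\|^2\le A/b$. Writing $\Psi=S\Psi+(I-S)\Psi$, we get

$$\|\Pi_1R_s\Psi\Pi_2\|^2\le4\varepsilon\|\Psi\|^2+2A/b\le32\varepsilon NL+2A/b .$$

The matrix $\mathbf\Psi-[\Pi_1R_s\Psi\Pi_2]_{s<L}$ has rank at most

$$m=(L+2)j+8A/\varepsilon^2\le m_0/2+8A/\varepsilon^2 .$$

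Hence $\tau_m(\mathbf\Psi^\top\mathbf\Psi)\le\alpha^2NL^2/64+2LA/b$. By (2), either $m>m_0$ or $A\ge\alpha^2NLb/128$. In both cases (1) gives $A\ge A_0:=cHp(N)$.

*Step 4: union bound.* Write the error as $Eg$, with $g$ a real standard normal vector and $EE^*=V$. Its squared norm is distributed as $\sum\lambda_ig_i^2$, where the $\lambda_i$ are the eigenvalues of $\operatorname{Re}(E^*E)$. Concavity of $\tau_j$ gives $\sum_{i>j}\lambda_i\ge A_0$.

The weights $v_i=\min\{\lambda_i,A_0/j\}$ therefore sum to at least $A_0$. By Laurent and Massart (2000, Lemma 1),

$$\mathbb P\Big(\sum v_ig_i^2\le\tfrac12\sum v_i\Big)\le\exp\Big(-\frac{(\sum v_i)^2}{16\sum v_i^2}\Big)\le e^{-j/16}.$$

If $|\mathcal K|\le e^{j/16}/2$, then with conditional probability at least $1/2$ every kernel in $\mathcal K$ has squared error at least $A_0/2$. Dividing by $NH$ proves part 1.

**Part 2.** Take $N+1$ trajectories and put $G=(I+K)^{-1}=I-S$. Predict trajectory $i$ from the others. By block inversion, the posterior mean is $y_i-G_{ii}^{-1}(Gy)_i$, and the posterior covariance is $G_{ii}^{-1}-I\succeq S_{ii}$.

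Averaged over the noise, the prediction error is $G_{ii}^{-1}(G\mathbf h)_i$. Its norm is at least $|(G\mathbf h)_i|$, because $G_{ii}\preceq I$. So squared errors plus variances, summed over $i$, have noise average at least

$$|G\mathbf h|^2+\operatorname{tr}S\ge|G\mathbf h|^2+\operatorname{tr}S^2 .$$

The right side is the noise average of $|Sy-\mathbf h|^2$. Exchangeability and part 1 finish the proof.

**Part 3.** The kernel $k(x_t,x'_{t'})$ has $K=K_h$. Its expected squared error given the trajectories is $\operatorname{tr}(K_h(I+K_h)^{-1})$, which is at most $Cp(NH)$ by Lemma B.5.

For the spectral kernel, take $w_t=H^{-1/2}1_{[0,H)}(t)$ and $\omega_l=\omega_0+2\pi l/H$ for $0\le l<H$. Put $z_l=e^{i\omega_l}$ and $k_l=k_{w,\omega_l}/H$. The Fourier transform in $t$ makes $K$ block diagonal. Its blocks $K_l$ are the Gram matrices of $k_{w,\omega_l}$, which are also the diagonal blocks of the transformed $K_h$. The expected squared error given the trajectories is therefore

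$$\sum_l\operatorname{tr}\big(K_l(I+K_l)^{-1}\big).\tag{3}$$

The nonzero spectrum of $K_l$ is that of $\sum_i\hat\Phi_i(\omega_l)\hat\Phi_i(\omega_l)^*$. These operators average over $l$ to $NT_\varrho$, where $\varrho$ is the empirical measure of the states. Concavity and Lemma B.5 bound (3) by $CHp(N)$. ∎

**Proof of Proposition 3.2.** Each term of (3) is at most $\min\{N,\operatorname{tr}K_l\}$. Averaging over $\omega_0$ shows that

$$\inf_\kappa\mathbb ER\le\int\min\{1,\ \mathbb Ek_{w,\omega}(\mathbf x,\mathbf x)\}\,d\omega .$$

The expectation is the Fejér mean of the spectral measure of $t\mapsto\mathbb Ek(x_t,x_0)$. This measure is a sum of spectral measures of $U$, so it is singular. Its Fejér means tend to zero almost everywhere, and dominated convergence applies.

For the second claim, the closure of $\{F^t\}$ is a compact abelian group acting unitarily on the reproducing kernel Hilbert space of $k$ on $\mathbb R^n$. Decomposing this space into characters gives (SD). ∎

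### B.3 Information Gain for Arbitrary Windows

**Proof of Theorem 4.1.** For $G\succeq0$, an integer $m\ge1$ and $u>0$,

$$\log\det(I+G)\ge\log(1+u)\min\{m,\ \tau_m(G)/u\}.$$

Indeed, either $\lambda_m\ge u$, or $\log(1+\lambda_j)\ge(\lambda_j/u)\log(1+u)$ for all $j>m$.

Use Lemma B.4 with the scale (1) and $m\asymp p(N)$. By Lemma B.2, the Gram matrix $G$ of $k_{w,\omega}$ satisfies $\tau_m(G)\ge b\,\tau_m(\sum_i\hat\psi_i\hat\psi_i^*)$. With (1), this gives

$$\int_\Omega\bar\gamma_N(k_{w,\omega})\,d\omega\ge c\,q(N)$$

for every $\Omega$ of measure $\beta$. So the set where $\bar\gamma_N<c\,q(N)/\beta$ has measure less than $\beta$.

For the upper bound, $\int\mathbb E\sum_i\hat\Phi_i\hat\Phi_i^*\,d\omega=NT_\mu$. Concavity and Lemma B.5 apply. ∎

### B.4 The Exact Gain

We use the cubes of Christ (1990, Theorem 11). For each small $r$, the manifold has a finite partition, up to a null set, with these properties:

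- Each cell has diameter at most $Cr$ and contains a ball of radius $cr$.
- The points within $\varepsilon r$ of the complement of their cell have measure at most $C\varepsilon^c$.

Define $\mathcal G_t$ from these cells, and put

$$\chi_t(r)=\sum_Q\mathbb E\,\mathbb P(x_0\in Q\mid\mathcal G_{-t})^2 .$$

**Lemma B.6 (The remote past does not locate the present).** *Under the assumptions of Theorem 4.2, $\lim_{t\to\infty}\limsup_{r\to0}\chi_t(r)=0$.*

*Proof.* Pesin theory provides a measurable partition $\mathcal P$ with the following properties (Pesin, 1977; Ledrappier and Strelcyn, 1982; Barreira and Pesin, 2007). Almost every element $\mathcal P(x)$ lies in an embedded unstable disc of positive dimension. Its conditional measure $\mu_x$ is absolutely continuous with respect to the volume of that disc. For a finite measurable function $A$,

$$\operatorname{dist}(F^{-u}x,F^{-u}y)\le A(x)e^{-u/A(x)}\operatorname{dist}(x,y)\qquad(y\in\mathcal P(x),\ u\ge0).$$

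Fix large $A_0$ and $R$. Call $x$ *good* if $A(x)\le A_0$ and, for every $u\ge t$, the point $F^{-u}x$ is farther than $A_0e^{-u/A_0}Rr$ from the complement of its cell. For good $x$, all points of $\mathcal P(x)\cap\mathbb B(x,Rr)$ share the cells of $x$ at all times up to $-t$.

By Jensen's inequality, conditioning also on $\mathcal P$ can only increase $\chi_t$. After this conditioning, the probability of the cell of a good point $x$ is at most

$$\mu_x(\mathbb B(x,Cr))\,/\,\mu_x(\mathbb B(x,Rr)).$$

By Lebesgue differentiation on the disc, this ratio has a limit of at most $C/R$ as $r\to0$, for almost every $x$. Invariance of $\mu$ and the boundary estimate give

$$\limsup_{r\to0}\chi_t(r)\le\mu(A>A_0)+C\sum_{u\ge t}\big(A_0Re^{-u/A_0}\big)^c+C/R .$$

Let $t\to\infty$, and then $A_0,R\to\infty$. ∎

**Proof of Theorem 4.2.** Put $\vartheta=n/(2\nu+n)$. Let $K=(1-\Delta)^{-\nu-n/2}$ have eigenpairs $(\lambda_j,\varphi_j)$, so that $\lambda_j\asymp j^{-1/\vartheta}$. Take $\Phi=(\sqrt{\lambda_j}\varphi_j)_j$.

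Write $\mathcal L(G)=\log\det(I+NG)$. This function is monotone, concave and subadditive, and $\mathcal L(aG)\le a\mathcal L(G)$ for $a\ge1$. It is at most the sum of its values on the diagonal blocks of $G$.

For a stationary sequence $V$, let $\Gamma_L[V]=[\mathbb EV_tV_{t'}^*]_{0\le t,t'<L}$. Finally put $f_T(\omega)=\mathbb E\hat\Phi\hat\Phi^*$. The ratio in the theorem is $\int\mathcal L(f_T)\,d\omega/\mathcal L(K)$.

*Step 1: finite blocks.* The operator $\Gamma_L[\Phi]$ has the same nonzero spectrum as $\sum_{t<L}U^tKU^{-t}$. This is a positive pseudodifferential operator with principal symbol $\sigma_L=\sum_{t<L}|\xi_t|^{-(2\nu+n)}$.

By Weyl's law (Birman and Solomyak, 1977), the number of its eigenvalues above $\lambda$ is asymptotic to $(2\pi)^{-n}\lambda^{-\vartheta}\operatorname{vol}\{\sigma_L>1\}$ as $\lambda\to0$. Hence $\mathcal L(K)\sim cN^\vartheta$, and

$$\lim_{N\to\infty}\frac{\mathcal L(\Gamma_L[\Phi])}{L\,\mathcal L(K)}=\Lambda_L:=\frac{\operatorname{vol}\{\sigma_L>1\}}{L\operatorname{vol}\{\sigma_1>1\}} .$$

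Insert $1=\sum_{t<L}|\xi_t|^{-(2\nu+n)}/\sigma_L$ in the numerator. Shift term $t$ by the cotangent map, which preserves phase-space volume, and integrate radially. This gives

$$\Lambda_L=\frac1L\sum_{t<L}\mathbb E\Big(\sum_{u=-t}^{L-1-t}|\xi_u|^{-(2\nu+n)}\Big)^{\vartheta-1},\qquad|\xi_0|=1 .$$

The inner sums are at least one, so $\Lambda_L\to\Lambda$ by dominated convergence.

The Lyapunov exponents sum to zero, so both signs occur. By Oseledets' theorem, almost every $|\xi_t|$ grows exponentially in both time directions. Thus $1<W<\infty$ almost everywhere, and $0<\Lambda<1$.

*Step 2: windows and blocks.* Let $\epsilon_t$ be random signs, independent of the trajectory. Take them constant on consecutive blocks of length $T$ with a uniform offset, and independent between blocks. Then $f_T$ is the spectral density of $\epsilon_t\Phi(x_t)$. Szegő's theorem for matrix densities (Wiener and Masani, 1957) gives

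$$\int\mathcal L(f_T)\,d\omega=\lim_{L\to\infty}\frac{\mathcal L(\Gamma_L[\epsilon\Phi])}L=\inf_L\frac{\mathcal L(\Gamma_L[\epsilon\Phi])}L .$$

It applies in infinite dimension because discarding coordinates changes each expression by at most $N$ times the discarded trace.

The matrix $\Gamma_L[\epsilon\Phi]$ is an average of unitary conjugates of $\Gamma_L[\Phi]$. By concavity, for every $T$,

$$\int\mathcal L(f_T)\,d\omega\ge\limsup_{L\to\infty}\mathcal L(\Gamma_L[\Phi])/L .\tag{4}$$

The signs are constant on $[0,L)$ except with probability at most $L/T$, and each conjugate is $\preceq L\,I_L\otimes K$. Therefore

$$\int\mathcal L(f_T)\,d\omega\le\mathcal L(\Gamma_L[\Phi])/L+\mathcal L(L^2K/T).$$

Since $\mathcal L(\varepsilon K)/\mathcal L(K)\to\varepsilon^\vartheta$, the upper limit of the ratio is at most $\Lambda_L$ for every $L$. It is thus at most $\Lambda$.

*Step 3: discretization.* Take cells at scale $r=\eta N^{-1/(2\nu+n)}$, with $\eta\in(0,1)$. Let $P$ average over cells, and put $\Phi'=P\Phi$ and $\Phi''=\Phi-\Phi'$.

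Poincaré's inequality on balls containing the cells gives $\|\varphi_j-P\varphi_j\|^2\le C(r^2j^{2/n})^\gamma$ for every $\gamma\in(0,1]$. Choose $\gamma$ so small that $\rho=1/\vartheta-2\gamma/n>1$. Bounding $\mathcal L$ by diagonal entries,

$$\mathcal L(\Gamma_1[\Phi''])\le\sum_j\log\big(1+C\eta^{2\gamma}(N^\vartheta/j)^\rho\big)\le C\eta^cN^\vartheta .$$

For $\varepsilon\in(0,1)$ we have $\Gamma_L[\Phi]\preceq(1+\varepsilon)\Gamma_L[\Phi']+(1+1/\varepsilon)\Gamma_L[\Phi'']$. So for every $L$,

$$\mathcal L(\Gamma_L[\Phi])\le(1+\varepsilon)\mathcal L(\Gamma_L[\Phi'])+C\varepsilon^{-1}\eta^cLN^\vartheta .\tag{5}$$

The same inequality holds with $\Phi$ and $\Phi'$ exchanged.

*Step 4: decoupling.* For $0\le t<L$, split $\Phi'(x_t)=Y_t+Y_t'$, where $Y'_t=\mathbb E[\Phi'(x_t)\mid\mathcal G_{-1}]$. Let $\Gamma^Y$ be the covariance of $(Y_t)_{t<L}$, and put $G_t=\mathbb EY_t'Y_t'^*$.

For an integer $l$, the matrix $I+N\Gamma_{lL}[\Phi']$ is the second moment of $\sqrt N\Phi'(x_t)$ plus independent white noise. Its determinant is the product, over $l$ blocks, of the determinants of the covariances of the linear prediction errors. Each of these covariances dominates $I+N\Gamma^Y$, since the innovations of a block are orthogonal to all earlier cells. Therefore

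$$\frac1l\mathcal L(\Gamma_{lL}[\Phi'])\ge\mathcal L(\Gamma^Y)\ge\mathcal L(\Gamma_L[\Phi'])-\sum_{t<L}\mathcal L(G_t).\tag{6}$$

The diagonal entries of $G_t$ are $\lambda_j\beta_j$, where $\beta_j=\mathbb E\,\mathbb E[(P\varphi_j)(x_0)\mid\mathcal G_{-t-1}]^2\le1$. Their sum $\sum_j\beta_j$ is a squared Hilbert–Schmidt norm. Computing it in the basis $1_Q/\sqrt{\mu(Q)}$ gives $\sum_j\beta_j\le Cr^{-n}\chi_{t+1}(r)$.

Split the diagonal at $j=\delta N^\vartheta$. For every $\delta\in(0,1/2)$,

$$N^{-\vartheta}\mathcal L(G_t)\le C\delta\log(1/\delta)+C\delta^{-1/\vartheta}\eta^{-n}\chi_{t+1}(r).$$

By Lemma B.6, $\limsup_NN^{-\vartheta}\mathcal L(G_t)\to0$ as $t\to\infty$, for each fixed $\eta$.

Combining (4), (5) and (6) gives, for every $T$,

$$(1+\varepsilon)\int\mathcal L(f_T)\,d\omega\ge\frac{\mathcal L(\Gamma_L[\Phi])}{(1+\varepsilon)L}-C\varepsilon^{-1}\eta^cN^\vartheta-\frac1L\sum_{t<L}\mathcal L(G_t).$$

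Divide by $\mathcal L(K)$. Let $N\to\infty$, then $L\to\infty$, then $\eta\to0$, and finally $\varepsilon\to0$. The lower limit of the ratio is at least $\Lambda$. ∎

### B.5 Linear Predictors

**Proof of Theorem 5.1.** Use the Matérn version of Lemma B.2. The Gram matrix in $L^2$ of the functions $\psi_Q(x_t)$, $t<H$, is $\mathbb E\mathbf\Psi^\top\mathbf\Psi/(NH)$, with $L=H$. Apply Lemma B.3 with $N\ge r^{-d}$ and use concavity of $\tau_m$. Every subspace $\mathcal V$ of dimension at most $c_1Hr^{-d}$ then satisfies

$$\sum_{t<H}\sum_Q\operatorname{dist}(\psi_Q(x_t),\mathcal V)^2\ge\alpha^2H/16 .$$

Average over the signs in $h=\sqrt b\sum\pm\psi_Q\in\mathcal C^\nu$. One of these finitely many functions satisfies

$$\frac1H\sum_{t<H}\operatorname{dist}(h(x_t),\mathcal V)^2\ge\alpha^2b/16,\qquad b=cr^{2\nu}.\tag{7}$$

For part 1, let $\mathcal V$ be the span of the features, and choose $r$ so that $\alpha^2b/16=2\varepsilon^2$.

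For part 2, choose a small $r\asymp m^{-1/d}$ with $2m\le c_1r^{-d}$. Suppose all the sign combinations lie at distance less than $\alpha\sqrt b/4$ from the closed span. Then the same is true for the span of the delays $|t|\le L$, for some finite $L\ge1$. Take $H=2L$ and

$$\mathcal V=\operatorname{span}\{U^tg_l:-L\le t<H+L,\ l\le m\}.$$

This space has dimension at most $2mH$, which contradicts (7).

Under (UD), piecewise Taylor polynomials form a space of dimension $C\varepsilon^{-d/\nu}$ that approximates $\mathcal C^\nu$ uniformly on $\mathbb X$ within $\varepsilon$. This attains the order in part 2. For part 1, take as features the values of a basis of this space at $x_0,\dots,x_{H-1}$, and let $A$ be the cyclic shift. ∎

## References

- Barreira, L. and Pesin, Y. (2007). *Nonuniform Hyperbolicity*. Cambridge University Press.
- Bevanda, P., Beier, M., Capone, A., Sosnowski, S., Hirche, S. and Lederer, A. (2025). Koopman-equivariant Gaussian processes. *AISTATS*; arXiv:2502.06645.
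- Bietti, A., Venturi, L. and Bruna, J. (2021). On the sample complexity of learning under invariance and geometric stability. arXiv:2106.07148.
- Birman, M. and Solomyak, M. (1977). Asymptotics of the spectrum of pseudodifferential operators with anisotropic homogeneous symbols. *Vestnik Leningrad. Univ.* 13.
- Burkholder, D. (1991). Explorations in martingale theory and its applications. *Lecture Notes in Math.* 1464.
- Christ, M. (1990). A T(b) theorem with remarks on analytic capacity and the Cauchy integral. *Colloq. Math.* 60/61.
- Hauser, T. and Hölz, J. (2025). Entropy based lower dimension bounds for finite-time prediction of dynamic mode decomposition algorithms. arXiv:2504.20269.
- Janz, D., Akhavan, A. and Tsybakov, A. (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
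- Ledrappier, F. and Strelcyn, J.-M. (1982). A proof of the estimation from below in Pesin's entropy formula. *Ergodic Theory Dynam. Systems* 2.
- Pesin, Y. (1977). Characteristic Lyapunov exponents and smooth ergodic theory. *Russian Math. Surveys* 32.
- Rokhlin, V. (1967). Lectures on the entropy theory of measure-preserving transformations. *Russian Math. Surveys* 22.
- Rokhlin, V. and Sinai, Y. (1961). Construction and properties of invariant measurable partitions. *Dokl. Akad. Nauk SSSR* 141.
- Tahmasebi, B. and Jegelka, S. (2023). The exact sample complexity gain from invariances for kernel regression. *NeurIPS*; arXiv:2303.14269.
- Voiculescu, D. (1995). Dynamical approximation entropies and topological entropy in operator algebras. *Comm. Math. Phys.* 170.
- Walters, P. (1982). *An Introduction to Ergodic Theory*. Springer.
- Wiener, N. and Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. *Acta Math.* 98.
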